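# The reach of blind randomness expansion under one-way non-signalling

Claude

*Autonomous unpublished manuscript*

## Abstract

In blind randomness expansion, Alice plays a non-local game with one untrusted device and with the adversary Eve, in order to turn a short secret seed into a long string unknown to Eve. Generalised entropy accumulation gives exponential expansion, and its non-signalling condition only forbids messages from the device to Eve. We ask how much expansion is possible if Eve may send arbitrary messages to the device between rounds, while honest players repeat a fixed strategy independently. The device then knows the entire transcript, so Alice cannot hide any generated bit from it.

If the honest strategy uses projective measurements on a maximally entangled state, we show that exponential expansion is the limit. In contrast, every partially entangled pure two-qubit state allows Alice, at constant error, to expand $k$ bits to a length given by a tower of exponentials of height $k^{1-o(1)}$. This protocol has constant rate, tolerates a small constant amount of noise, and is secure against general quantum attacks. Finally, if the honest strategy gives every pair of answers positive probability, then no protocol, however adaptive, expands a fixed seed without bound.

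## 1 Introduction

Alice owns $k$ secret random bits and a single device built by Eve. In each round she gives a question $x$ to the device and a question $y$ to Eve, and receives answers $a$ and $b$. From these she wants to compute $m\gg k$ bits that are uniform from Eve's point of view. This task, *blind randomness expansion*, was proposed by Miller and Shi [MS17].

Metger, Fawzi, Sutter and Renner [MFSR22] showed that the CHSH game achieves it with $k=\mathrm{polylog}(m)$. Their generalised entropy accumulation theorem (EAT) applies to rounds $\mathcal M:RE\to AR'E'$ that satisfy

$$\mathrm{Tr}_{AR'}\circ\mathcal M=\mathcal R\circ\mathrm{Tr}_R\tag{1.1}$$

for some channel $\mathcal R$. Here $R$ is the memory of the device and $E$ is that of Eve.

Condition (1.1) restricts only one direction of communication, and the argument of [MFSR22] is unaffected if Eve sends quantum messages to the device between rounds. This freedom is useful: a device without long-term quantum memory needs fresh entanglement in every round, and Alice cannot inspect what arrives with it. We ask how far a seed can be expanded in this model.

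With several mutually isolated devices, expansion is unbounded, because the output of one group of devices can serve as a seed for another [CY14, CSW14, MS16]. Three devices suffice [MS17, MFSR22]. In our model this approach fails. Eve can forward her questions and answers, so the device knows everything Alice knows except the original seed. It can therefore predict both questions in all but $2^k$ rounds, and a round with predictable questions can be simulated classically. This suggests that exponential expansion is the best possible.

**Main results.** That conclusion turns out to be false. For $0<\theta<\pi/4$, let $p_\theta$ be the behaviour obtained from $\cos\theta|00\rangle+\sin\theta|11\rangle$ with the projective measurements in Section 2.3. Throughout, the seed stays secret, completeness refers to independent repetitions of one honest behaviour, and soundness refers to all quantum attacks with messages from Eve to the device. Section 2.2 gives the definitions.

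**Theorem 1.1.** *For every $\theta\in(0,\pi/4)$ there is a $\nu>0$ with the following property. For all $m\ge16$ and $\varepsilon\in(0,1/4]$ there is an $\varepsilon$-sound protocol that outputs $m$ bits in $O(m)$ rounds, is $\varepsilon$-complete for every behaviour within distance $\nu$ of $p_\theta$, and has seed length*

$$k=O\big(\log^*\!m\cdot L\log L+L^4\big),\qquad L=\Theta\Big(\log\frac{\log^*m}{\varepsilon}\Big).$$

*The implied constants depend only on $\theta$.*

For fixed $\varepsilon$, the output length is thus a tower of exponentials of height $k^{1-o(1)}$. The improvement is in the dependence on $m$. If $\varepsilon$ is inverse polynomial in $m$, the bound is again polylogarithmic.

Partial entanglement is essential here. In particular, no protocol based on the optimal CHSH strategy can go beyond exponential expansion.

**Theorem 1.2.** *Let $p$ be a convex combination of behaviours in which the shared state is maximally entangled and Eve's measurements are projective. Let $\mathcal A$ be the answer set of the device. Every protocol that is $\frac14$-complete for $p$ and $\frac14$-sound satisfies $m\le2^k\log|\mathcal A|+k+1$.*

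Our third result shows that, in the presence of noise, the seed length in Theorem 1.1 cannot be made constant.

**Theorem 1.3.** *Let $p$ be a quantum behaviour with $p(a,b|x,y)>0$ for all $a,b,x,y$. For every $k$, the protocols with a $k$-bit seed that are $\frac14$-complete for $p$ and $\frac14$-sound have bounded output length, regardless of their number of rounds.*

For $p_\theta$ with a little white noise, the largest output length obtainable from $k$ bits is therefore finite, but grows faster than any tower of fixed height.

We know of no earlier protocol in this model with more than exponential expansion. Arqand, Kundu and Tan [AKT26] obtain blind expansion from a general compiler, under a definition that also reveals the seed to Eve. The closest impossibility results are those of Coudron, Vidick and Yuen [CVY13], who also exploit the small number of possible seeds. They prove a doubly exponential limit for noise-tolerant non-adaptive protocols with isolated devices. Theorems 1.2 and 1.3 give the adversary more power but cover adaptive protocols.

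**Proof sketch.** Generated bits are known to the device, but they are hidden from Eve. We use them to choose the *positions* of the tests, and spend the seed almost only on the test questions. Since Eve cannot tell where the tests are, she must measure honestly almost everywhere.

In the other rounds, the device has to guess Eve's answer as well as quantum mechanics allows. On a maximally entangled state it could learn her answer with certainty, and no secret would be created. On a partially entangled state its best guess is sometimes wrong, and Eve does not know when.

Two obstacles remain.

1. The generalised EAT needs the decision to test to be made afresh in each round, whereas our device may know the test positions in advance. We instead bound a von Neumann entropy for a block of rounds containing a single test. We then amplify this bound by repeatedly splitting the state vector into a perfectly random part and a shorter remainder. Bounding the min-entropy of a superposition of few terms follows [BF10].
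2. An extractor needs a seed of length about $\log m$, and generated bits are unsuitable because the device knows them. We obtain this seed by hashing *Eve's* answers with generated bits. This step is inspired by alternating extraction [DP07] and the equivalence lemma of [CSW14].

The result is a stage that turns $\mathrm{polylog}(m)$ bits hidden from Eve into $m$ such bits, at a seed cost independent of $m$. Theorem 1.1 follows by iteration.

For Theorem 1.3, Eve keeps a bounded list of possible transcripts and plays honestly whenever one of them might contain a test. We choose a bounded set of rounds in which the device also plays honestly, so that its remaining deviations are hidden by the noise.

**Future work.** The proof of Theorem 1.3 uses compactness and gives no explicit bound, so we do not know whether $\log^*m$ is the right order for the seed length. Behaviours with zero entries are not covered by that theorem. We have also not optimised the rate or the noise tolerance in Theorem 1.1, and both are small.

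## 2 Preliminaries

### 2.1 Notation

All systems have finite but arbitrary dimension. Logarithms are binary, $h$ is the binary entropy, and $\log^*m$ is the number of logarithms needed to reduce $m$ to at most 1. The maximally mixed state on $X$ is $\pi_X$. We use strong subadditivity, Pinsker's inequality, and the continuity of $H(X|Y)$ with a bound independent of $\dim Y$ [Win16].

We describe executions by vectors. Operations are dilated to isometries, and each classical value is copied to an environment when it is created. Environments contain enough idle space for the purifications we need. Vectors need not be normalised, and $\psi_X$ denotes a marginal of $|\psi\rangle\langle\psi|$.

In the following two quantities, the first register is measured. The distance from uniform is $\Delta(K|Y)=\|\psi_{KY}-\pi_K\otimes\psi_Y\|_1$. The min-entropy $H_{\min}(Z|Y)$ is minus the logarithm of the unnormalised guessing probability. The square root of the guessing probability is subadditive in $\psi$.

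We call $X$ *$\mu$-flat given $Y$* if $\psi_{XY}\le\mu\,\pi_X\otimes\sigma_Y$ for some state $\sigma_Y$. The following facts are standard.

- **(F1)** Flatness is preserved by measuring $X$, by discarding a subsystem of $X$ or $Y$, and by moving a subsystem from $X$ to $Y$.
- **(F2)** An operator of norm $c$ that acts only on $Y$, or only outside $XY$, multiplies $\mu$ by at most $c^2$.
- **(F3)** Under addition of vectors, $\sqrt\mu$ is subadditive.
- **(F4)** If $\rho_X\ge0$ and $\|\psi_X-\rho_X\|_1\le\delta$, then some vector within distance $\sqrt\delta$ of $\psi$ has marginal $\rho_X$. This follows from Uhlmann's theorem.

### 2.2 Protocols

A *behaviour* is a conditional distribution $p(a,b|x,y)$ on fixed finite alphabets. The distance between two behaviours is the largest total variation distance over $(x,y)$.

In a *protocol*, Alice is deterministic apart from a uniform $k$-bit seed, which is independent of the initial state of Eve and the device. She runs a fixed finite number of rounds, each of the following form.

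1. Eve applies a channel to her system and sends part of its output to the device.
2. Alice computes $(x,y)$ from the seed and the transcript. She gives $x$ to the device and $y$ to Eve.
3. The device and Eve apply instruments to their own systems and return $a$ and $b$.

For fixed questions, such a round satisfies (1.1). At the end, Alice aborts or outputs $K\in\{0,1\}^m$.

The protocol is *$\varepsilon$-sound* if, for every attack, the subnormalised state on acceptance satisfies $\frac12\Delta(K|E)\le\varepsilon$. It is *$\varepsilon$-complete for $p$* if Alice aborts with probability at most $\varepsilon$ when each round is answered by a fresh sample from $p$.

### 2.3 Self-testing and extractors

The behaviour $p_\theta$ has answers $\pm1$ and uses the state $\psi_\theta=\cos\theta|00\rangle+\sin\theta|11\rangle$. Eve's observables are $\mathsf B_0=\sigma_z$ and $\mathsf B_1=\sigma_x$. Those of the device are

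$$\mathsf A_{0,1}=\frac{\sigma_z\pm\sin2\theta\,\sigma_x}{\sqrt{1+\sin^22\theta}},\qquad\mathsf A_2=\sigma_x.$$

Let $\beta=2/\sqrt{1+2\tan^22\theta}$. The tilted CHSH expression [AMP12] is

$$I=\beta\langle\mathsf B_0\rangle+\sum_{x,y\in\{0,1\}}(-1)^{xy}\langle\mathsf A_x\mathsf B_y\rangle.$$

Its quantum maximum is $I_{\max}=\sqrt{8+2\beta^2}$, and $p_\theta$ attains it.

**Lemma 2.1** ([BP15, Eq. (27)]). *Suppose a unit vector $\psi_{RE}$ and $\pm1$-valued observables achieve $I\ge I_{\max}-\delta$. Then there are local isometries $\Phi_R$ and $\Phi_E:E\to QE'$, and a unit vector $\chi=\psi_\theta\otimes\mathrm{junk}$ in which $Q$ is Eve's qubit, such that $\Phi=\Phi_R\otimes\Phi_E$ satisfies*

$$\|\Phi\psi-\chi\|=O(\sqrt\delta),\qquad\|\Phi\mathsf B_1\psi-\sigma_x^Q\chi\|=O(\sqrt\delta).$$

**Lemma 2.2** ([DPVR12, Corollary 5.4]). *For all $n,m$ and $\xi\in(0,1)$ there is a function $\mathrm{Ext}:\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^m$ with $d=O(\log^2(n/\xi)\log m)$ such that $\mathbb E_s\,\Delta(\mathrm{Ext}(Z,s)|Y)\le\xi$ for every positive cq-operator of trace at most 4 with*

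$$H_{\min}(Z|Y)\ge m+5\log(1/\xi)+O(1).\tag{2.1}$$

The cited result is for normalised states and has coefficient 4 in (2.1). Our version follows by rescaling, since it is trivial for traces below $\xi/2$.

We also use the expander extractor of [GW97], whose spectral proof allows quantum side information.

**Lemma 2.3.** *Let $m$ be even. Using $O(\log(1/\zeta))$ fresh random bits, one can map an $m$-bit string $K_0$ to an $m$-bit string $K$ such that $\Delta(K|E)\le\mu\zeta$ whenever $K_0$ is $\mu$-flat given $E$.*

*Proof.* Let $K$ be a random neighbour of $K_0$ in a regular graph whose non-trivial normalised eigenvalues have modulus at most $\zeta$. A power of the Margulis graph [HLW06, Section 8] achieves this with degree $\mathrm{poly}(1/\zeta)$.

Write Eve's operator for $K_0=z$ as $\mu2^{-m}\sigma^{1/2}M_z\sigma^{1/2}$ with $0\le M_z\le1$. Let $M'_z$ be the average of these operators over the neighbours of $z$, and $\bar M$ their overall average. Then

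$$\Delta(K|E)\le\mu\,\mathbb E_z\|(M'_z-\bar M)\sigma^{1/2}\|_2\le\mu\zeta\big(\mathbb E_z\|M_z\sigma^{1/2}\|_2^2\big)^{1/2}\le\mu\zeta.\qquad\square$$

## 3 Entropy from a single test

This section shows that one test, at a position hidden from Eve, certifies von Neumann entropy in a long block of rounds. We first treat one round and then a block. Finally, we convert the entropy bound into a statement about vectors. In Sections 3 and 4, constants depend only on $\theta$.

### 3.1 A chain rule for one round

**Lemma 3.1.** *Let $\rho_{ZRE}$ be a state with $Z$ classical, and let $\{P_b\}$ be a projective measurement on $E$. Measure $R$ with outcome $A$, apply the isometry $\sum_b|b\rangle_B\otimes P_b$, and call the result $\omega_{ZABE}$. Then*

$$H(ZA|E)_\omega\ge H(Z|E)_\rho+I(A:B|E)_\omega.$$

*Moreover, if $F$ purifies $\rho_E$, then Eve's outcome satisfies $H(B|F)=-H(B|E)_\omega$.*

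Here $B$ is a coherent record of Eve's outcome, and $\omega_{ZAE}$ is the ordinary post-measurement state.

*Proof.* We have $H(ZA|E)=H(ZA|BE)+I(ZA:B|E)$. Since $A$ is classical, the first term is at least $H(Z|BE)_\omega=H(Z|E)_\rho$. The second is at least $I(A:B|E)$. The last claim is the duality of conditional entropy. ∎

The next lemma compares a test round with a generation round. The device may know which of the two it is in.

**Lemma 3.2.** *There are $r_0,\delta_0>0$ with the following property. Let $\mathsf B_0,\mathsf B_1$ be $\pm1$-valued observables on $E$, and let $\rho_{RE}$ and $\rho'_{R'E}$ be states with the same marginal on $E$. Suppose that*

- *some measurements on $R$ achieve $I\ge I_{\max}-\delta_0$ on $\rho$, and*
- *a measurement on $R'$ achieves $\mathbb E[ab]\ge\sin2\theta-\delta_0$ on $\rho'$ when Eve measures $\mathsf B_1$.*

*Then the state $\omega$ of Lemma 3.1 for the second experiment satisfies $I(A:B|E)_\omega\ge r_0$ and $-H(B|E)_\omega\ge r_0$.*

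*Proof.* Purify both states into the device's system and dilate its measurements to projective ones. After padding, the two purifications differ by a unitary on the device's side. So Lemma 2.1 gives a unit vector $\chi'$ such that the purification $\psi'$ of $\rho'$ satisfies

$$\|\Phi_E\psi'-\chi'\|=O(\sqrt{\delta_0}),\qquad\|\Phi_E\mathsf B_1\psi'-\sigma_x^Q\chi'\|=O(\sqrt{\delta_0}),$$

and $\chi'_{QE'}=\mathrm{diag}(\cos^2\theta,\sin^2\theta)\otimes\chi'_{E'}$.

Because $B$ is a qubit, we may compute both entropies on $\chi'$, with $\sigma_x^Q$ as Eve's observable. The error is $o(1)$ as $\delta_0\to0$, uniformly in the dimensions. This gives

$$-H(B|E)_\omega=1-h(\sin^2\theta)+o(1).$$

Let $\varphi_a=\cos\theta|0\rangle+a\sin\theta|1\rangle$. Its projector is $\frac12(1+\cos2\theta\,\sigma_z+a\sin2\theta\,\sigma_x)$. On $\chi'$ we have $\langle\sigma_z\rangle=\cos2\theta$ and $\langle a\sigma_x\rangle\ge\sin2\theta-o(1)$, so this projector has expectation $1-o(1)$.

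Hence the state on $AQE'$ is $o(1)$-close to one of the form $\sum_a|a\rangle\langle a|\otimes|\varphi_a\rangle\langle\varphi_a|\otimes\sigma_a$. With $q=(1-\sin2\theta)/2$, it follows that $-H(B|AE)_\omega=h(q)+o(1)$. Therefore

$$I(A:B|E)_\omega=h(q)+h(\sin^2\theta)-1+o(1).$$

We have $h(t)>4t(1-t)$ for $0<t<1/2$, so $h(q)+h(\sin^2\theta)>\cos^22\theta+\sin^22\theta=1$. Also $h(\sin^2\theta)<1$. Both limits are thus positive. ∎

### 3.2 A block with one test

> **Protocol 1: Block**
>
> *Arguments:* powers of two $N$ and $D$, and a string $W=(W^1,\dots,W^D)\in[N]^D$.
>
> 1. Using $\log D+2$ fresh seed bits, choose $i\in[D]$ and $x,y\in\{0,1\}$. Set $T=W^i$.
> 2. In rounds $t<T$, ask the questions $(2,1)$. In round $T$, ask $(x,y)$. The block then ends.
> 3. Record $Z=(a_t)_{t<T}$ and $B=(b_t)_{t<T}$, each padded to $N$ bits, and the *loss*
>
> $$\Lambda=I_{\max}-4(-1)^{xy}a_Tb_T-2\beta(1-y)b_T+\max\Big\{0,\frac1N\sum_{t<T}(\sin2\theta-a_tb_t)\Big\}.$$

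We have $|\Lambda|\le14$. The part of $\Lambda$ before the maximum has expectation $I_{\max}-I\ge0$.

In the soundness analysis we tell both players when a block has ended, which they are free to ignore. Eve receives nothing from the device, so all her actions in a block can be carried out before those of the device. The isometry of a block therefore factorises as

$$U=U^{\rm dev}\,V\,U^{\rm in}.\tag{3.1}$$

- $U^{\rm in}$ performs Step 1 and creates a register $C=(T,y)$. Of the existing systems, it touches only $W$.
- $V:CE\to BE'M$ is Alice's interaction with Eve. Eve keeps $E'$. The system $M$ contains her messages to the device, $b_T$, $C$, and the environment.
- $U^{\rm dev}$ runs the device on these messages and computes $Z$ and $\Lambda$. It does not touch $E'$ and uses $B$ only as a control.

**Lemma 3.3.** *There are $r,\delta\in(0,1)$ such that the following holds for all sufficiently large $N$. Let $\phi$ be a unit vector in which $W$ is $2^{\delta D}$-flat given $E$, and suppose that $\mathbb E\Lambda\le\delta$ in $U\phi$. Then*

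$$H(Z|E')_{U\phi}\ge rN,\qquad H(B|F)_{VU^{\rm in}\phi}\ge rN,\tag{3.2}$$

*where $F$ consists of all systems other than $BE'M$.*

*Proof.* Strong subadditivity gives $\sum_iH(W^i|E)\ge H(W|E)\ge D\log N-\delta D$. Thus $H(T|E)\ge\log N-\delta$. Apply Pinsker's inequality, and then (F4) for each value of $T$. This changes the vector by $O(\delta^{1/4})$ and makes $T$ exactly uniform and independent of $E$.

The change affects the entropies in (3.2) by at most $O(\delta^{1/4})N+2$. Afterwards $\mathbb E\Lambda\le\delta'=O(\delta^{1/4})$. We analyse the modified vector.

By Naimark's theorem, Eve answers in round $t$ by a projective measurement followed by a channel. She receives the question 1 in all rounds before $T$. Hence, conditioned on any value $T\ge t$, her state just before the question of round $t$ does not depend on $T$.

Let $d_t\ge0$ be the value of $I_{\max}-I$ conditioned on $T=t$, and put $g_{T,t}=\sin2\theta-\mathbb E[a_tb_t|T]$. The bound on the loss gives

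$$\frac1N\sum_td_t\le\delta',\qquad\frac1{N^2}\sum_{t<T}g_{T,t}\le\delta'.$$

For a uniformly random pair $t<T$, we get $\mathbb Ed_t\le2\delta'$ and $\mathbb Eg_{T,t}\le4\delta'$.

Give this pair to both players as a classical label. Let $\rho$ be their state in round $t$ when the test is at $t$, and $\rho'$ their state in round $t$ when the test is at $T$. These states have the same marginal on Eve's side. For small $\delta$, Lemma 3.2 shows that $I(A:B|E)$ and $-H(B|E)$ are at least $r_0$ on average over the pair.

For each $T$, apply Lemma 3.1 to the rounds $t<T$, using data processing for Eve's other actions. Summing gives $H(Z|E'T)\ge r_0(N-1)/2$.

For the second bound, note that $F$ holds a classical copy of $C$. Conditioned on $C$, the systems $B_1\dots B_{t-1}F$ are part of a purification of Eve's state in round $t$. So $H(B_t|B_1\dots B_{t-1}F)$ is at least the value of $-H(B|E)$ for that round. Summing gives $H(B|F)\ge r_0(N-1)/2$.

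The lemma follows with $r=r_0/4$. ∎

### 3.3 Splitting off a uniform component

A constant entropy rate does not make a state close to one with high min-entropy. It does give a constant overlap with such a state, and the marginal of the side information can be kept exactly.

**Lemma 3.4.** *Let $N$ be sufficiently large, $\ell=\lfloor rN/4\rfloor$ and $c=(r/4)^4$. Let $\psi$ be a unit vector such that $\psi_{ZY}$ is classical on the $N$-bit register $Z$ and $H(Z|Y)\ge rN$. Then, after relabelling its values, $Z$ has an $\ell$-bit subregister $K$ for which there is a unit vector $\chi$ with*

$$\chi_{KY}=\pi_K\otimes\psi_Y,\qquad\langle\chi|\psi\rangle\ge c.$$

*Proof.* Put $\rho=\psi_{ZY}$ and $\sigma=2^{-rN/2}\,\mathbb 1_Z\otimes\rho_Y$. Let $\Theta$ be the positive part of $\rho-\sigma$ and $P$ its support projector. Then $\mathrm{Tr}[P(\pi_Z\otimes\rho_Y)]\le2^{-(1-r/2)N}$. By data processing,

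$$(1-r)N\ge D(\rho\|\pi_Z\otimes\rho_Y)\ge(1-r/2)N\,\mathrm{Tr}[P\rho]-1.$$

Hence $\mathrm{Tr}\,\Theta\le\mathrm{Tr}[P\rho]\le1-r/3$.

Following [DR09], consider the contraction $S=\sigma^{1/2}(\sigma+\Theta)^{-1/2}$ and put $\psi'=S\psi$. Since $\rho\le\sigma+\Theta$, we have $\psi'_{ZY}\le\sigma$ and

$$1-\mathrm{Re}\langle\psi|\psi'\rangle\le\mathrm{Tr}\Big[\Big(1-\frac{S+S^\dagger}2\Big)(\sigma+\Theta)\Big]\le\mathrm{Tr}\,\Theta.$$

The operator $\psi'_{ZY}$ is classical on $Z$ and has min-entropy at least $rN/2$. By the leftover hash lemma [Ren05], some surjective linear map $Z\mapsto K$ has $\Delta(K|Y)_{\psi'}\le2^{-rN/8}$. Extend this map to a relabelling of $Z$. Writing $\mathsf F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1$, we get from (F4) that

$$\mathsf F(\rho_{KY},\pi_K\otimes\psi'_Y)\ge r/3-2^{-rN/16}\ge r/4.$$

It remains to replace $\psi'_Y$ by $\rho_Y$. Let $X=2^{-\ell/2}\,\mathrm{Tr}_K\sqrt{\rho_{KY}}$. Operator concavity of the square root gives $X\le\sqrt{\rho_Y}$. Subnormalised states satisfy $\mathsf F(\rho,\tau)^2\le\mathrm{Tr}[\sqrt\rho\sqrt\tau]\le\mathsf F(\rho,\tau)$. Together with the Cauchy–Schwarz inequality, this yields

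$$\mathsf F(\rho_{KY},\pi_K\otimes\rho_Y)\ge\mathrm{Tr}[X\sqrt{\rho_Y}]\ge\mathrm{Tr}[X^2]\ge\big(\mathrm{Tr}[X\sqrt{\psi'_Y}]\big)^2\ge(r/4)^4.$$

Uhlmann's theorem now provides $\chi$. ∎

We weight each block by $\Omega=e^{-\lambda\Lambda/2}$. Fix $\lambda>0$ so small that $e^{14\lambda}\le2$, that $e^{7\lambda}\sqrt{1-c^2}<1$, and that $\mathbb E\Lambda>\delta$ implies $\mathbb Ee^{-\lambda\Lambda}\le1-\lambda\delta/2$. Then fix $\kappa\in(0,1/2]$ with

$$2^{-\kappa}\ge\max\big\{e^{7\lambda}\sqrt{1-c^2},\ \sqrt{1-\lambda\delta/2}\big\}.\tag{3.3}$$

**Corollary 3.5.** *Let $L\ge1$, $\delta D\ge6L$ and $u\ge2^{-L/2}$. Suppose that $\|\phi\|\le u$ and that $W$ is $8^L$-flat given $E$ in $\phi$. Then either $\|\Omega U\phi\|\le2^{-\kappa}u$, or (3.2) holds for $\phi/\|\phi\|$.*

*Proof.* If $\|\phi\|\le u/2$, the first alternative holds because $\|\Omega\|\le\sqrt2$. Otherwise $W$ is $2^{6L}$-flat in $\phi/\|\phi\|$. If the expected loss exceeds $\delta$, the first alternative follows from (3.3). If it does not, Lemma 3.3 applies. ∎

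## 4 Tower-type expansion

We now amplify the block bounds over a sequence of blocks, then show how to extract randomness, and finally prove Theorem 1.1.

### 4.1 Accumulating over blocks

A *run* consists of $L$ blocks with a common, sufficiently large $N$ and strings $W_1,\dots,W_L$. We take $D$ to be the smallest power of two with $\delta D\ge6L$, so a run uses $O(L\log L)$ seed bits. It is accepted if $\sum_j\Lambda_j\le\eta L$, where $\eta>0$ is defined by $e^{\lambda\eta/2}=2^{\kappa/4}$.

Let $\Pi$ be the projector onto acceptance. Later blocks do not touch earlier losses, so

$$\Pi\,U_L\cdots U_1=\Gamma\,\Omega_LU_L\cdots\Omega_1U_1,\qquad\Gamma=\Pi\,e^{\lambda\sum_j\Lambda_j/2},\qquad\|\Gamma\|\le2^{\kappa L/4}.\tag{4.1}$$

In the next two propositions, the run starts from a unit vector $\psi$ in which $W_1\dots W_L$ is uniform and independent of $E$. The device may hold a copy of these strings.

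**Proposition 4.1.** *There is a constant $\gamma>0$ such that $\Pi U_L\cdots U_1\psi$ is within distance $2^{-\kappa L/2}$ of a vector with*

$$H_{\min}(Z_1\dots Z_L|E)\ge\gamma L\ell-6L.$$

*Proof.* We construct decompositions

$$\Omega_jU_j\cdots\Omega_1U_1\psi=\sum_{G\subseteq[j]}\phi^j_G.$$

Each term comes with a register $K_G$, which consists of an $\ell$-bit subregister of $Z_i$ for each $i\in G$. We maintain two properties:

1. $\|\phi_G^j\|\le2^{|G|-\kappa(j-|G|)}$.
2. In $\phi_G^j$, the register $K_GW_{>j}$ is $8^j$-flat given Eve's current system.

Both hold for $j=0$. For the induction step, fix $\phi=\phi_G^{j-1}$. By (3.1), (F1) and (F2), the register $K_GW_{>j}$ is $8^{j-1}$-flat given $E'$ in $U_j\phi$. Apply Corollary 3.5, regarding $K_GW_{>j}$ as an idle part of Eve's system.

In the first alternative, put $\phi_G^j=\Omega_jU_j\phi$ and $\phi^j_{G\cup\{j\}}=0$.

In the second, apply Lemma 3.4 to $U_j\phi/\|\phi\|$ with $Y=K_GW_{>j}E'$. This gives a subregister $K_j$ and a vector $\chi$. Let $\phi'$ be the orthogonal projection of $U_j\phi$ onto $\chi$, and put

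$$\phi^j_{G\cup\{j\}}=\Omega_j\phi',\qquad\phi_G^j=\Omega_j(U_j\phi-\phi').$$

We have $\|\phi'\|\le\|\phi\|$ and $\|U_j\phi-\phi'\|\le\sqrt{1-c^2}\,\|\phi\|$, so property 1 follows from (3.3).

Moreover, $\phi'_{K_jY}\le\pi_{K_j}\otimes(U_j\phi)_Y$. Hence $K_jK_GW_{>j}$ is $8^{j-1}$-flat given $E'$ in $\phi'$. By (F3), $K_GW_{>j}$ is $4\cdot8^{j-1}$-flat in $U_j\phi-\phi'$. The weight $\Omega_j$ costs at most another factor 2, which proves property 2.

Now choose $\gamma$ with $h(\gamma)+2\gamma\le\kappa/4$. There are at most $2^{h(\gamma)L}$ sets with $|G|<\gamma L$. By property 1 and (4.1), their terms $\Gamma\phi_G^L$ have total norm at most $2^{-\kappa L/2}$.

In every other term, property 2 shows that Eve guesses $K_G$, and hence $Z_1\dots Z_L$, with probability at most $16^L2^{-\gamma L\ell}$. Adding at most $2^L$ such vectors multiplies this bound by at most $4^L$. ∎

Eve knows her own answers, so for them we need a different statement: no input lets her choose them. The factorisation (3.1) extends to the whole run, with $V=V_L\cdots V_1$. We write $C$, $B$ and $M$ for the combined registers of all blocks.

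**Proposition 4.2.** *There is an operator $\tilde V:CE\to BE'M$ such that*

$$\|\tilde V\|\le2^{L+1},\qquad\|\langle b|_B\tilde V\|\le2^{L-\ell/2}\ \text{ for all }b,\qquad\|\Pi U^{\rm dev}(V-\tilde V)U^{\rm in}\psi\|\le2^{-\kappa L/2}.$$

*Proof.* We split $V_j=V_j^0+V_j^1$ with $\|V_j^1\|\le1$ and $\|\langle b_j|V_j^1\|\le2^{-\ell/2}$ for all $b_j$. Starting from $\phi^0=\psi$, put

$$\phi^j=\Omega_jU_j^{\rm dev}V_j^0U_j^{\rm in}\phi^{j-1}.$$

Since $\|V_j^0\|\le2$, facts (F1) and (F2) show that $W_{>j}$ is $8^j$-flat given Eve's system in $\phi^j$. We choose the splittings so that $\|\phi^j\|\le2^{-\kappa j}$.

Apply Corollary 3.5 to $\phi^{j-1}$. In the first alternative, take $V_j^1=0$.

In the second, let $\hat\phi$ be the normalisation of $U_j^{\rm in}\phi^{j-1}$. Apply Lemma 3.4 to $V_j\hat\phi$, with $B_j$ in place of $Z$ and $F$ in place of $Y$. The resulting vector satisfies $\chi_{KF}=\pi_K\otimes\hat\phi_F$.

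Both $\chi$ and $\hat\phi$ purify $\hat\phi_F$. So $\chi=S\hat\phi$ for a partial isometry $S:C_jE\to B_jE'M_j$ that vanishes outside the support of $\hat\phi_{C_jE}$. The form of $\chi_{KF}$ implies

$$S^\dagger|z\rangle\langle z|_KS=2^{-\ell}S^\dagger S\quad\text{for all }z,$$

and hence $\|\langle b_j|S\|\le2^{-\ell/2}$. Take $V_j^1=\langle\chi|V_j\hat\phi\rangle\,S$. Then $\|V_j^0\hat\phi\|\le\sqrt{1-c^2}$, and (3.3) gives the required bound on $\|\phi^j\|$.

Finally, define

$$\tilde V=V-V_L^0\cdots V_1^0=\sum_{j=1}^LV_L\cdots V_{j+1}V_j^1V_{j-1}^0\cdots V_1^0.$$

The two expressions give the first two bounds. The vector in the third bound is $\Gamma\phi^L$. ∎

### 4.2 Extracting with a seed supplied by Eve

For bit strings $w,b$ of equal length at least $d$, let $f_w(b)$ be the first $d$ bits of their product in the corresponding binary field. For $b\ne b'$ and uniform $w$, the collision probability is exactly $2^{-d}$. In the next lemma, $W$ may be correlated with $Z$.

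**Lemma 4.3.** *Let $\mathrm{Ext}$, $d$ and $\xi$ be as in Lemma 2.2. Let $\|\phi\|\le1$, let $W$ be $1$-flat given $E$ in $\phi$, and suppose $\phi$ is within distance $\xi$ of a vector $\phi'$ that satisfies (2.1) with $Y=WE$. Let $J:E\to BE'$ be a contraction with $\|\langle b|J\|^2\le\xi^22^{-d}$ for all $b$. Then $K_0=\mathrm{Ext}(Z,f_W(B))$ satisfies $\Delta(K_0|E')_{J\phi}=O(\xi)$.*

*Proof.* Define

$$X_b=J^\dagger|b\rangle\langle b|J,\qquad J_{w,s}=\sum_{b:f_w(b)=s}|b\rangle\langle b|J,\qquad X_{w,s}=J_{w,s}^\dagger J_{w,s}+2^{-d}(1-J^\dagger J).$$

Then $X_{w,s}-2^{-d}=\sum_b(\mathbf 1[f_w(b)=s]-2^{-d})X_b$. By the collision property, the cross terms vanish in

$$\mathbb E_w\sum_s(X_{w,s}-2^{-d})^2=(1-2^{-d})\sum_bX_b^2\le\xi^22^{-d}.$$

Let $P_{w,s}$ project onto the eigenvalues of $X_{w,s}$ that are at most $2^{1-d}$, and put

$$\hat J=\sum_{w,s}|w\rangle\langle w|\otimes J_{w,s}P_{w,s}.$$

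For fixed $w$, the operators $J_{w,s}$ have orthogonal ranges, so $\|\hat J\|^2\le2$. For $x\ge2^{1-d}$ we have $x\le2^{d+1}(x-2^{-d})^2$. Using $\phi_{WE}\le\pi_W\otimes\sigma_E$, we get

$$\|(J-\hat J)\phi\|^2\le\mathbb E_w\sum_s\mathrm{Tr}[\sigma X_{w,s}(1-P_{w,s})]\le2\xi^2.$$

Thus $\|J\phi-\hat J\phi'\|=O(\xi)$.

In $\hat J\phi'$, the branch with $f_W(B)=s$ arises from a completely positive map on $WE$ that multiplies traces by at most $2^{1-d}$. Therefore

$$\Delta(K_0|E')_{\hat J\phi'}\le\sum_s2^{1-d}\,\Delta(\mathrm{Ext}(Z,s)|WE)_{\phi'}\le2\xi.\qquad\square$$

### 4.3 The expansion protocol

> **Protocol 2: Stage**
>
> *Arguments:* an integer $L\ge2$, an even output length $m\ge L$, and a string $W=(W^{(1)},W^{(2)},W^{(3)})$. Put $\xi=2^{-4L}$.
>
> 1. Using $W^{(1)}$, perform a run of $L_1=\lceil8L/\kappa\rceil$ blocks. Take the smallest admissible block length $N_1$ for which the bound in Proposition 4.1 implies (2.1). Let $Z$ be the recorded answers of the device, and let $d$ be the seed length in Lemma 2.2.
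> 2. Using $W^{(2)}$, perform a run of $L$ blocks. Take the smallest admissible block length $N_2$ with $\lfloor rN_2/4\rfloor\ge d+8L$. Let $B$ be the recorded answers of Eve.
> 3. Compute $K_0=\mathrm{Ext}(Z,f_{W^{(3)}}(B))$.
> 4. Obtain $K$ from $K_0$ by Lemma 2.3 with $\zeta=\xi$. Accept if both runs are accepted.

We have $L_1N_1=O(m)$ and $N_2=O(L^2\log^3m)$. So $W$ has length $O((L\log m)^3)$, and the stage has $O(m+(L\log m)^3)$ rounds. It uses $O(L\log L)$ seed bits, independently of $m$.

**Proposition 4.4.** *Suppose that $W$ is initially uniform and independent of $E$. Then the accepted vector of Protocol 2 satisfies $\Delta(K|E)=O(2^{-\kappa L/2})$.*

*Proof.* Let $\psi$ be the unit vector after the first run, and let $\Pi_1,\Pi_2$ be the two acceptance projectors. The string $W^{(2)}W^{(3)}$ has not been used, so it is still uniform and independent of $E$. Apply Proposition 4.2 to the second run, starting from $\psi$. Put

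$$J=2^{-L-1}\tilde V,\qquad\phi=U^{\rm in}\Pi_1\psi.$$

The projector $\Pi_1$ commutes with $\tilde V$ and with all operations of the second run. Hence the accepted vector is within distance $2^{-\kappa L/2}$ of

$$2^{L+1}\,\Pi_2U^{\rm dev}J\phi.\tag{4.2}$$

We check the hypotheses of Lemma 4.3, with $CE$ as the input of $J$. By (F1) and (F2), $W^{(3)}$ is $1$-flat given $CE$ in $\phi$. Next, apply Proposition 4.1 to the first run, regarding $W^{(2)}W^{(3)}$ as an idle part of Eve's system. Since $C$ is generated from $W^{(2)}$ and fresh bits, $\phi$ is within distance $\xi$ of a vector satisfying (2.1) with $Y=W^{(3)}CE$. Finally, the choice of $N_2$ gives $\|\langle b|J\|^2\le\xi^22^{-d}$.

By Lemma 4.3 and (F4), once $K_0$ has been computed, $J\phi$ is within distance $O(2^{-2L})$ of a vector in which $K_0$ is $1$-flat given $E'$. The contraction $\Pi_2U^{\rm dev}$ commutes with the computation of $K_0$ and acts outside $K_0E'$. So (4.2) is within distance $O(2^{-L})$ of a vector in which $K_0$ is $4^{L+1}$-flat. For that vector, Lemma 2.3 gives $\Delta(K|E')\le4^{L+1}2^{-4L}$. ∎

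*Proof of Theorem 1.1.* Let $m_0$ be $m$ rounded up to an even number. While $m_i>L^4$, let $m_{i+1}=O((L\log m_i)^3)$ be the length of $W$ for a stage with output length $m_i$, again rounded up to an even number.

As long as $\log m_i\ge L$, we have $m_{i+1}=O(\log^6m_i)$. Once $\log m_i<L$, two more steps reach a value at most $L^4$, provided $L$ exceeds a constant. So there are $O(\log^*m)$ steps. For such $L$ we also have $m_{i+1}\le m_i/2$.

Alice takes the shortest string directly from her seed. She runs the stages in order of increasing length, using each output as the next $W$. At the end she accepts if all stages were accepted, and outputs the first $m$ bits. The seed length is $O(\log^*m\cdot L\log L+L^4)$. The number of rounds is $O(m)$, and she pads with dummy rounds to make it fixed.

For soundness, apply Proposition 4.4 and (F4) after each stage. They allow us to replace the accepted vector by one in which the output is exactly uniform and independent of Eve, at a cost of $O(2^{-\kappa L/4})$ in norm. The later stages are contractions, so these errors add up to $O(\log^*m\cdot2^{-\kappa L/4})$.

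For completeness, consider a behaviour within distance $\nu$ of $p_\theta$. Conditioned on the past and on $T$, the expected loss of a block is at most $O(\nu)+N^{-1/2}$. This is at most $\eta/2$ if $\nu$ is small and the minimal admissible $N$ is large. By the Azuma–Hoeffding inequality, each run is rejected with probability $2^{-\Omega(L)}$.

Both errors are at most $\varepsilon$ if $L$ is a sufficiently large multiple of $\log(\log^*m/\varepsilon)$. ∎

## 5 Limits on expansion

We now construct the attacks for Theorems 1.2 and 1.3. In both, Eve forwards her question and answer after every round, so the device always knows the transcript.

Let $P$ be the law of the honest execution. Write $\tau_t$ for the transcript before round $t$, and $e_t$ for Eve's *view* of it, which consists of her questions and answers. We only consider transcripts of positive probability.

Round $t$ is *open* if its questions are not determined by $\tau_t$. Every open round removes at least one seed from those consistent with the transcript. So an execution has fewer than $2^k$ open rounds.

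### 5.1 Maximally entangled strategies

*Proof of Theorem 1.2.* In each round, Eve samples a component $p'$ of the convex combination. For every $(x,y,b)$ with $p'(b|y)>0$, she samples an answer $g(x,y,b)$ from $p'(\cdot|b,x,y)$. She sends these choices and half of a fresh maximally entangled state to the device. She then measures honestly.

In an open round, the device also measures honestly. In any other round it knows $y$, so it learns $b$ by performing the complex conjugate of Eve's projective measurement. It answers $g(x,y,b)$.

The execution has law $P$, so Alice accepts with probability at least $3/4$. Given the seed and the device's answers in the open rounds, Eve can reconstruct the whole transcript. She therefore has a list of at most $2^k|\mathcal A|^{2^k}$ strings that contains the output. Soundness requires

$$\tfrac34-2^{k-m}|\mathcal A|^{2^k}\le\tfrac14,$$

which is the claimed bound. ∎

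### 5.2 No unbounded expansion with noise

Suppose Theorem 1.3 fails. Then, for some $k$, there is a sequence of protocols that are $\frac14$-complete for $p$ and $\frac14$-sound, have $k$-bit seeds, and have output lengths tending to infinity. We write $\lim$ for the limit along a fixed non-principal ultrafilter on this sequence. For $s<t$, put

$$q(s,t)=P(\text{round }t\text{ is open}\mid\tau_s,e_t).$$

We first select the rounds in which Eve will give up predicting the device's answer.

A *schedule* assigns to each transcript $\tau_s$ a set of views $e_t$ with $t>s$, which are *booked in round $s$*. Round $t$ is *marked* if it is open or if its view $e_t$ was booked in an earlier round. We require that bookings are made only in marked rounds. Whether round $t$ is marked is determined by $\tau_t$.

A *bounded schedule* consists of one schedule for each protocol in the sequence, with a common bound on the number of marked rounds in any execution. An open round $t$ is *$v$-safe* if, for every marked $s<t$, either $q(s,t)<v$ or $e_t$ was booked in round $s$.

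**Lemma 5.1.** *For every $\epsilon>0$ there is a bounded schedule such that, for all $v>0$,*

$$\lim P(\text{some open round is not }v\text{-safe})\le2\epsilon.$$

*Proof.* We use an energy increment argument, as in proofs of regularity lemmas.

For $u>0$, let $\mathcal H_u(\tau_s)$ be the set of views $e_t$ with $t>s$ and $q(s,t)\ge u$. Along each sequence of views, we keep only the first $\lfloor u^{-2}\rfloor$ of these. We say that $s$ *misses* an open round $t>s$ if $q(s,t)\ge v$ but $e_t\notin\mathcal H_u(\tau_s)$.

*Step 1: choosing a threshold.* Let $\mathcal S$ be a set of rounds whose size is uniformly bounded by $n_0$, with membership of $s$ determined by $\tau_s$. We claim that

$$\sup_{v>0}\,\lim P(\text{some }s\in\mathcal S\text{ misses an open round})\longrightarrow0\quad\text{as }u\to0.\tag{5.1}$$

We have $\mathbb E[\sum_{t>s}q(s,t)\mid\tau_s]\le2^k$. By Markov's inequality, the truncation in $\mathcal H_u$ affects the execution with probability at most $n_02^ku$. Any other miss has $v\le q(s,t)<u$. The function

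$$G(u)=\lim\mathbb E\,\big|\{(s,t):s\in\mathcal S,\ t>s\text{ open},\ q(s,t)\ge u\}\big|$$

is monotone and bounded. Hence $\sup_{0<v<u}(G(v)-G(u))\to0$ as $u\to0$, which proves (5.1).

*Step 2: a nearly optimal schedule.* Define the energy of a bounded schedule as

$$\lim\mathbb E\,\big|\{(o,t):o\le t\text{ are open, and }e_t\text{ was booked before round }o\}\big|.$$

It is at most $4^k$. Choose a bounded schedule $\mathcal C$ whose energy is within $\epsilon$ of the supremum. Let $j(s)$ count the $\mathcal C$-marked rounds up to and including $s$, and let $j_{\max}\ge1$ bound this count.

*Step 3: enlarging it.* Given thresholds $u_1,\dots,u_{j_{\max}}$, define a schedule $\mathcal D$ recursively in time. In each of its marked rounds $s$, it books

- everything that $\mathcal C$ books in round $s$, and
- each $e_t\in\mathcal H_{u_{j(s)}}(\tau_s)$ that has a prefix $e_{t'}$, with $s<t'\le t$, which $\mathcal C$ has booked in round $s$ or earlier.

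Every $\mathcal C$-marked round is $\mathcal D$-marked. A round $t$ booked by the second rule has $j(t)>j(s)$. So the set $\mathcal S_j$ of $\mathcal D$-marked rounds with $j(s)=j$ depends only on $u_1,\dots,u_{j-1}$, and

$$|\mathcal S_j|\le1+\sum_{i<j}|\mathcal S_i|\,u_i^{-2}.$$

Thus $\mathcal D$ is bounded. Using (5.1), choose the $u_j$ one after another so that, for every $v$, a miss from $\mathcal S_j$ has limiting probability at most $\epsilon/j_{\max}$.

*Step 4: safety.* Suppose that no miss occurs, but an open round $t$ is not $v$-safe for $\mathcal D$. Then there is a $\mathcal D$-marked $s<t$ with $e_t\in\mathcal H_{u_{j(s)}}(\tau_s)$ such that, by round $s$, $\mathcal C$ has booked none of $e_{s+1},\dots,e_t$.

Let $o\le t$ be the first open round after $s$. There is no $\mathcal C$-marked round strictly between $s$ and $o$, since the first one would have been booked by round $s$. So $\mathcal C$ does not book $e_t$ before round $o$.

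Now let $\mathcal C'$ be the schedule that, in each $\mathcal D$-marked round $s$, makes the bookings of $\mathcal C$ and books all of $\mathcal H_{u_{j(s)}}(\tau_s)$. It is a bounded schedule. Its energy counts every pair counted for $\mathcal C$, and also the pair $(o,t)$. By the choice of $\mathcal C$, this situation has limiting probability at most $\epsilon$. Hence $\mathcal D$ is the required schedule. ∎

*Proof of Theorem 1.3.* Take $\epsilon=1/20$ and the schedule from Lemma 5.1, with at most $n_0$ marked rounds. We choose $v$ at the end. Let $p_{\min}>0$ be the smallest entry of $p$. Implied constants may depend on $k$, $n_0$ and $p$, but not on $v$ or the protocol.

*The attack.* Eve and the device share a table of independent random answers. For each transcript $\tau$ that determines the next questions $(x,y)$, it contains an entry $g(\tau)\sim p(\cdot|x)$ and entries $g(\tau,b)\sim p(\cdot|b,x,y)$.

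Eve keeps a list of *candidate* transcripts, starting with the empty one. Before each round she chooses one of two modes and announces it to the device.

- If the round is open and $v$-safe for some candidate, she plays *quantumly*. She distributes a fresh state for $p$ and measures honestly.
- Otherwise she plays *classically*. She samples an answer from $p(\cdot|y)$ for every $y$ and sends all these answers to the device.

The attack *fails* if the true transcript reaches an open round that is not $v$-safe. Until then, the device acts as follows.

- If Eve plays classically, the round is not open. The device therefore knows $y$ and $b$, and it answers $g(\tau_t,b)$.
- If Eve plays quantumly and the round is marked, the device measures honestly.
- If Eve plays quantumly and the round is unmarked, the device answers $g(\tau_t)$.

Eve extends each candidate in every possible way if the round is marked for it, and by the appropriate table entry otherwise. She discards extensions that disagree with her view. Until the attack fails, the true transcript is a candidate.

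All candidates ever listed form a tree that branches only at marked rounds. This tree has at most $n_1=(|\mathcal X||\mathcal A|)^{n_0}$ leaves, where $\mathcal X$ is the device's question set. So Eve plays quantumly at most $2^kn_1$ times.

*The law of the transcript.* Let $Q$ follow the attack until it fails, and follow $P$ afterwards. For an unmarked round before failure, let $\alpha_t$ be the probability, given $\tau_t$, that Eve plays quantumly. Put $\alpha_t=0$ in all other cases.

The table entries used in a round are fresh. So, given $\tau_t$ and the questions, the answers have law

$$(1-\alpha_t)\,p(a,b|x,y)+\alpha_t\,p(a|x)p(b|y).$$

Under both $P$ and $Q$, the seed is uniform among those consistent with the transcript. Bounding the relative entropy of each round by its $\chi^2$-divergence gives

$$D(Q\|P)=O\Big(\sum_t\mathbb E_Q\alpha_t^2\Big),\qquad\sum_t\mathbb E_Q\alpha_t\le2^kn_1.\tag{5.2}$$

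*Bounding $\alpha_t$.* Fix a transcript $\tau=\tau_t$ on which the attack has not failed and for which round $t$ is unmarked. Let $\tau'\ne\tau$ have the same view, and suppose they first differ in round $s$. Put $w_i=p(a'_i|b_i,x'_i,y_i)$ for $s\le i<t$, and $w_i=1$ for $i<s$.

Condition on any history in which $\tau_i$ is true and $\tau_i'$ is a candidate. If Eve plays classically and round $i$ is unmarked for $\tau'$, these two properties persist to round $i+1$ with probability exactly $P(\tau_{i+1}|\tau_i)\,w_i$. In any other round, the probability is at most $2^kp_{\min}^{-2}$ times this value. Every history has at most $2^kn_1+n_0$ such exceptional rounds.

The indicator of the two properties, divided by the running product of these bounds, is a supermartingale. Therefore

$$Q(\tau\text{ is true and }\tau'\text{ is a candidate})=O\Big(P(\tau)\prod_iw_i\Big).$$

Similarly, the true transcript takes each step with its honest probability, except in at most $2^kn_1$ rounds, where it loses at most a factor $p_{\min}^2$. The corresponding submartingale gives $Q(\tau)=\Omega(P(\tau))$.

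In the honest execution,

$$P(\tau'|\tau_s)\ge2^{-k}\prod_{s\le i<t}p(a_i',b_i|x_i',y_i),\qquad P(e_t|\tau_s)\le\prod_{s\le i<t}p(b_i|y_i).$$

Hence $\prod_iw_i\le2^kP(\tau'|\tau_s,e_t)$, and so

$$Q(\tau'\text{ is a candidate}\mid\tau)=O\big(P(\tau'|\tau_s,e_t)\big).\tag{5.3}$$

Eve plays quantumly only if round $t$ is open and $v$-safe for such a candidate $\tau'$. The round $s$ in which the two candidates first differ is marked. Since round $t$ is unmarked for $\tau$, the view $e_t$ was not booked in round $s$. Safety then forces $q(s,t)<v$.

For each such $s$, summing (5.3) over all $\tau'$ for which round $t$ is open gives $O(q(s,t))$. There are at most $n_0$ choices of $s$, so $\alpha_t=O(v)$.

*Conclusion.* By (5.2), $D(Q\|P)=O(v)$. Choose $v$ so that $P$ and $Q$ are within total variation distance $\epsilon$. By Lemma 5.1, infinitely many protocols in the sequence have an unsafe open round with $P$-probability at most $3\epsilon$. For these protocols, Alice accepts and the attack does not fail with probability at least $3/4-4\epsilon>1/2$.

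On this event, the output lies in a list of at most $2^kn_1$ strings known to Eve, one for each seed and candidate. Soundness requires $1/2-2^{k-m}n_1\le1/4$. This is false for large $m$, a contradiction. ∎
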